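# On a short proof of the optimal policy formula for constrained control from example datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gagliardi and Russo gave a formula for the randomized policy that brings a closed-loop system closest, in Kullback-Leibler divergence, to a reference behavior under finitely many moment constraints on the input. We give a short, elementary proof of their theorem. We assume that, at each time and state, some density satisfying the constraints is positive exactly where the reference policy is positive and the cost-to-go is finite. This follows from their hypotheses and is necessary for their formula. We show that the multipliers exist, that their backward recursion gives the optimal cost and that, when this cost is finite, every optimal policy is given almost surely by the formula. Conversely, the formula is optimal whenever it satisfies the constraints, which it does if the constraint functions are bounded. An example shows that an optimal policy need not exist in general. The proof uses no calculus of variations and no duality or separation theorem.

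## 1 Introduction

One way to design a controller from examples is to describe the examples and the closed loop by probability densities, and to minimize the divergence between them. Gagliardi and Russo (2022, Theorem 1) treated this problem under equality and inequality constraints on expectations of the input. Their policy is an exponential tilt of the example policy, and its parameters come from a backward recursion. Their proof uses first and second variations, Karush-Kuhn-Tucker conditions in a function space and a cited strong duality theorem. Here we derive the theorem directly from the minimization of a function of finitely many variables. We first review the work on which the argument draws.

**Probabilistic control design.** The unconstrained recursion is due to Kárný (1996), and the constrained one is surveyed in (Garrabé and Russo, 2022). For finite, discounted, entropy-regularized Markov decision processes, the excess cost of a policy is known to be its accumulated divergence from the optimal one (Mei et al., 2020; O'Donoghue, 2022). Identity (12) below is a constrained, finite-horizon form of this fact.

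**Entropy minimization under moment constraints.** If a feasible exponential density with suitable multipliers is given, a classical two-line argument verifies that it is optimal (Csiszár, 1975; Cover and Thomas, 2006, Theorem 12.1.1); see also (Zălinescu, 2017). That argument does not produce the multipliers, and it says nothing when no such density is given. The general one-step problem is covered by the theory of generalized projections (Csiszár, 1984; Csiszár and Matúš, 2003, 2012), and we claim no novelty for the one-step solution itself.

Our main device comes from Rogers (1994), who constructed martingale measures by minimizing a Laplace transform damped by a Gaussian factor. For a related multi-period entropy problem, see (Cherny and Maslov, 2003). Removing a cutoff by compactness is familiar from proofs of Cramér's theorem (Dembo and Zeitouni, 1998, Section 2.2).

### Contributions of this paper

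Our contribution is a proof that combines these ideas without importing a duality or projection theorem. Specifically:

- Fatou's lemma gives the multipliers, and a single difference quotient gives both feasibility and complementary slackness;
- a vanishing Gaussian damping gives explicit, nearly optimal policies that satisfy the constraints exactly. This replaces strong duality and requires neither exponential moments nor strict feasibility;
- one identity between non-negative terms then gives the optimal cost and the sufficiency and necessity of the formula over the whole horizon.

One qualification is unavoidable. The original theorem describes the policy that solves the problem, and its proof takes the multipliers to be such that this policy is feasible. Read as also asserting that a solution always exists, the theorem is false (Example 2). We prove the description in full and determine when a solution exists.

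Sections 2 and 3 fix the notation and the problem. Section 4 proves the theorem from two lemmas, which are proved in the appendix. Section 5 gives two examples and Section 6 concludes.

## 2 Mathematical Preliminaries

All sets and functions are Borel, jointly in their arguments. Probability density functions (pdfs) are finite-valued and are identified when they agree almost everywhere (a.e.). The *support* of a pdf $f$ is the set $\{f>0\}$, up to null sets, and $\mathbb E_f$ denotes expectation under $f$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and norm, and we set $e^{-\infty}=0$.

Beyond basic integration theory and compactness in $\mathbb R^m$, we use one fact: for $v_1,\dots,v_q\in\mathbb R^m$, the finitely generated cone $\{\sum_i t_iv_i:t_i\ge0\}$ is closed (Rockafellar, 1970, Theorem 19.1).

### 2.1 The Kullback-Leibler divergence

**Definition 1.** For pdfs $f$ and $g$, let $\mathcal D(f\|g):=\mathbb E_f[\ln(f/g)]$. This is $+\infty$ if $f$ puts mass on $\{g=0\}$.

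**Property 1.** *The negative part of $\ln(f/g)$ has expectation at most $1$ under $f$. Moreover, $\mathcal D(f\|g)\ge0$, with equality if and only if $f=g$.*

*Proof.* Let $s=g/f$ on $\{f>0\}$, so that $\mathbb E_f[s]\le1$. Both claims follow from $-\ln s\ge1-s$, which is strict unless $s=1$. ∎

## 3 Formulation of the Control Problem

Let $x_0,\dots,x_n$ be the states and $u_k\in\mathcal U_k$, $k=1,\dots,n$, the inputs, all ranging over subsets of Euclidean spaces. The closed loop and the examples are described by the joint pdfs

$$f^n=f_0\prod_{k=1}^n f_X^k\,f_U^k,\qquad g^n=g_0\prod_{k=1}^n g_X^k\,g_U^k .$$

Here $f_0(x_0)$ is the initial pdf, $f_X^k(x_k|u_k,x_{k-1})$ describes the system and $f_U^k(u_k|x_{k-1})$ is the policy. The factors of $g^n$ have the same meaning for the examples. We write $\mathbb E$ for expectation under $f^n$ and $p^k$ for the pdf of $X_k$ under $f^n$.

Define the mismatch between the dynamics and the cost from time $k$ onward by

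$$\alpha^k(u,x):=\mathcal D\big(f_X^k(\cdot|u,x)\,\|\,g_X^k(\cdot|u,x)\big),\qquad B_k:=\sum_{i=k}^n\mathbb E\big[\mathcal D(f_U^i\|g_U^i)+\alpha^i(U_i,X_{i-1})\big],$$

where $f_U^i$ and $g_U^i$ are conditioned on $X_{i-1}$.

The function $\ln(f^n/g^n)$ is a sum of $2n+1$ log-ratios, each with integrable negative part by Property 1. Taking expectations term by term gives the chain rule

$$\mathcal D(f^n\|g^n)=\mathcal D(f_0\|g_0)+B_1. \tag{1}$$

### 3.1 The control problem

**Problem 1.** For each $k$, let $\mathcal E^k$ and $\mathcal I^k$ be disjoint finite index sets. For $j\in\mathcal E^k\cup\mathcal I^k$, let $h_j^k:\mathcal U_k\to\mathbb R$ and $H_j^k\in\mathbb R$. A policy $\{f_U^k\}$ is *admissible* if, for every $k$ and every state $x_{k-1}$, the functions $h^k_j$ are integrable under $f_U^k$ and

$$\mathbb E_{f_U^k}[h_j^k]=H_j^k\quad(j\in\mathcal E^k),\qquad \mathbb E_{f_U^k}[h_j^k]\le H_j^k\quad(j\in\mathcal I^k).$$

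Minimize $\mathcal D(f^n\|g^n)$ over admissible policies.

We call the infimum the *optimal cost*. Likewise, $B_k^*$ is the infimum of $B_k$ over admissible $f_U^k,\dots,f_U^n$, with the earlier part of the policy held fixed. The vectors $h^k=(h^k_j)$ and $H^k=(H^k_j)$ may also depend on $x_{k-1}$, with no change in what follows.

## 4 Technical Results

We begin with the problem faced at a single time and state.

**Problem 2.** Let $g$ be a pdf on $\mathcal U$, let $\omega:\mathcal U\to[0,\infty]$, and let $\varphi:\mathcal U\to\mathbb R^m$ have its components indexed by disjoint sets $\mathcal E$ and $\mathcal I$. A pdf $f$ is *feasible* if $\varphi$ is integrable under $f$, with $\mathbb E_f[\varphi_j]=0$ for $j\in\mathcal E$ and $\mathbb E_f[\varphi_j]\le0$ for $j\in\mathcal I$. Minimize

$$\mathcal L(f):=\mathcal D(f\|g)+\mathbb E_f[\omega]$$

over feasible pdfs.

**Assumption 1.** Some feasible pdf $\bar f$ has support $\mathcal S:=\{ge^{-\omega}>0\}$.

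**Remark 1.** Gagliardi and Russo (2022, Problem 2 and Assumption 1) take $\omega$ to be real-valued, work with pdfs having the support of $g$, and require one of them to satisfy Slater's condition. This implies Assumption 1. Moreover, any feasible pdf of their exponential form has support $\mathcal S$ and can serve as $\bar f$. Hence Assumption 1 excludes no case in which their conclusion holds.

Let $\Lambda:=\{\lambda\in\mathbb R^m:\lambda_j\ge0\text{ for }j\in\mathcal I\}$, so that

$$\mathbb E_f\langle\lambda,\varphi\rangle\le0\qquad\text{for all feasible }f\text{ and all }\lambda\in\Lambda. \tag{2}$$

The function that we minimize is

$$Z(\lambda):=\int g\,e^{-\omega-\langle\lambda,\varphi\rangle}\,du ,$$

which may take the value $+\infty$.

**Lemma 1.** *Under Assumption 1, $Z$ has a minimizer $\lambda^*$ on $\Lambda$. The number and the pdf*

$$V:=-\ln Z(\lambda^*)\in[0,\infty),\qquad f^*:=g\,e^{-\omega-\langle\lambda^*,\varphi\rangle}/Z(\lambda^*) \tag{3}$$

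*do not depend on the choice of minimizer. Moreover:*

**(R1)** *Every feasible $f$ satisfies*

$$\mathcal L(f)=V+r(f),\qquad r(f):=\mathcal D(f\|f^*)-\mathbb E_f\langle\lambda^*,\varphi\rangle\ge0, \tag{4}$$

*and $r(f)=0$ if and only if $f=f^*$.*

**(R2)** *If $Z$ is finite on a neighborhood of $\lambda^*$ in $\Lambda$, then $f^*$ is feasible.*

**(R3)** *For $N=1,2,\dots$, define $Z_N,V_N,f_N$ as $Z,V,f^*$ with $\omega+|\varphi|^2/N$ in place of $\omega$. Then $f_N$ is feasible and*

$$\mathcal L(f_N)\le V_N,\qquad V_N\downarrow V. \tag{5}$$

*Proof.* See Appendix A.1. ∎

The next lemma serves only to ensure that pdfs chosen state by state form a policy.

**Lemma 2.** *Suppose that $g,\omega,\varphi$ also depend on a state $x$, and that Assumption 1 holds for every $x$. Then $V$ and $V_N$ are Borel in $x$, and the minimizers of $Z$ and $Z_N$ can be chosen Borel in $x$.*

*Proof.* See Appendix A.2. ∎

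We now recall the recursion of Gagliardi and Russo. Let $\Lambda^k$ be the cone $\Lambda$ for the index sets $\mathcal E^k,\mathcal I^k$. Start from $\gamma^{n+1}:=1$. For $k=n,\dots,1$ and each state $x=x_{k-1}$, set

$$\omega^k(u,x):=\alpha^k(u,x)-\mathbb E_{f_X^k(\cdot|u,x)}\big[\ln\gamma^{k+1}(X_k)\big], \tag{6}$$

$$\lambda^k(x)\in\arg\max_{\lambda\in\Lambda^k}\Big\{-\langle\lambda,H^k\rangle-\ln\int g_U^k\,e^{-\omega^k-\langle\lambda,h^k\rangle}du\Big\}, \tag{7}$$

$$1+\lambda_0^k(x):=\ln\int g_U^k\,e^{-\omega^k-\langle\lambda^k,h^k\rangle}du, \tag{8}$$

$$\ln\gamma^k(x):=1+\lambda_0^k+\langle\lambda^k,H^k\rangle, \tag{9}$$

$$(f_U^k)^*:=g_U^k\,\frac{e^{-\omega^k-\langle\lambda^k,h^k\rangle}}{e^{1+\lambda_0^k}}. \tag{10}$$

**Theorem 1.** *Consider Problem 1. Suppose that, at each step $k$ of the recursion and each state $x$, Assumption 1 holds for $g=g_U^k(\cdot|x)$, $\omega=\omega^k(\cdot,x)$ and $\varphi=h^k-H^k$. Then the maximizers in (7) exist and can be chosen Borel, and (9) and (10) do not depend on the choice. Moreover:*

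**(R1)** *An admissible policy is optimal if, for every $k$, it agrees with (10) at $p^{k-1}$-almost every state. If the optimal cost is finite, these are the only optimal policies. Wherever (10) satisfies the constraints, the multipliers of the inactive constraints vanish, so the inner products in (8)–(10) reduce to sums over the active constraints.*

**(R2)** *For every $k$,*

$$B_k^*=-\mathbb E_{p^{k-1}}\big[\ln\gamma^k(X_{k-1})\big]. \tag{11}$$

**(R3)** *If (10) is admissible, it solves Problem 1 and attains every $B_k^*$. This is the case if, for all $k$ and $x$, the objective in (7) is finite near $\lambda^k(x)$ in $\Lambda^k$. In particular, it is the case if each $h^k$ is bounded on the support of $g_U^k(\cdot|x)$.*

*Proof.* The objective in (7) is $-\ln Z(\lambda)$ for the stated $g,\omega,\varphi$. Hence $V^k:=-\ln\gamma^k$ and $(f_U^k)^*$ are the $V$ and $f^*$ of (3). Going backward from $V^{n+1}=0$, Lemmas 1 and 2 show that each $\omega^k$ is non-negative and Borel, and that each $V^k$ is finite, non-negative and Borel. They also give the claims about the maximizers.

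**Step 1: the cost identity.** Fix an admissible policy, and let $r^k(x)\ge0$ be the remainder in (4) for $f=f_U^k(\cdot|x)$. Conditioning first on $(U_k,X_{k-1})$ and then on $X_{k-1}$, we obtain from (6) and (4)

$$\mathbb E\big[\mathcal D(f_U^k\|g_U^k)+\alpha^k+V^{k+1}(X_k)\big]=\mathbb E\big[\mathcal D(f_U^k\|g_U^k)+\omega^k\big]=\mathbb E\big[V^k(X_{k-1})+r^k(X_{k-1})\big].$$

Backward induction from $B_{n+1}=0$ therefore gives

$$B_k=\mathbb E\big[V^k(X_{k-1})\big]+\sum_{i=k}^n\mathbb E\big[r^i(X_{i-1})\big]. \tag{12}$$

Only non-negative terms have been added, so (12) holds even when some of them are infinite. Its first term does not depend on $f_U^k,\dots,f_U^n$.

**Step 2: the remainders can be made small.** Fix $\delta>0$. At each time $i\ge k$ and state $x$, use the pdf $f_N$ of Lemma 1, where $N$ is the least integer with $V_N\le V+\delta$. This choice is Borel by Lemma 2. By Lemma 1(R3), it is admissible and has $r^i\le\delta$. Thus the sum in (12) has infimum zero, which proves (R2).

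**Step 3: conclusion.** By (1), (11) and (12), the cost of any admissible policy equals the optimal cost plus $\sum_{k=1}^n\mathbb E[r^k(X_{k-1})]$. By Lemma 1(R1), this sum vanishes exactly when the policy agrees almost surely with (10). This proves the first two claims of (R1).

Wherever (10) satisfies the constraints, $r(f^*)=0$ reads $\sum_j\lambda_j^k\,\mathbb E_{f^*}[\varphi_j]=0$. Every term is non-positive, so every term is zero. This proves the last claim of (R1).

Finally, if (10) is admissible, all its remainders vanish, so it attains (11) and the optimal cost. Admissibility under the conditions in (R3) follows from Lemma 1(R2), since a bounded $\varphi$ makes $Z$ finite everywhere. ∎

**Remark 2.** Under the hypothesis of Theorem 1 and with finite optimal cost, a solution exists if and only if (10) satisfies the constraints almost surely along its own closed loop. Indeed, by (R1) and induction on $k$, any solution generates the same closed loop as (10). Conversely, replace (10) by the damped pdf with $N=1$ at the states where it violates the constraints. The closed loop is unchanged, and the new policy is admissible and optimal by (R1).

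## 5 Examples

In both examples $n=1$, $f_0=g_0$ and $f_X^1=g_X^1$, so that $\omega^1=0$. The reference policy $g$ does not depend on the state. If an inequality constraint is wanted as well, one can add $\mathbb E_f[0]\le1$, which always holds strictly.

**Example 1: the support condition is needed.** Let $g$ be uniform on $[0,2]$, and require $\mathbb E_f[\mathbf 1_{[0,1]}]=1$. Let $q$ be uniform on $[0,1]$. Every feasible $f$ has cost $\mathcal D(f\|q)+\ln2$, so $q$ is the solution. It is not of the form (10), which is positive on all of $[0,2]$. Accordingly, $Z(\lambda)=(1+e^\lambda)/2$ has no minimizer. Slater's condition must therefore be read with the support requirement described in Remark 1.

**Example 2: a solution need not exist.** Let $g(u)=2(1+u)^{-3}$ on $(0,\infty)$, which has mean $1$, and require $\mathbb E_f[U]=2$. The exponential pdf with mean $2$ is feasible and has full support and finite cost. Hence both Assumption 1 and Slater's condition hold.

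For $\lambda<0$ we have $Z(\lambda)=\infty$. For $\lambda\ge0$, Jensen's inequality gives $Z(\lambda)\ge e^{\lambda}\ge Z(0)$. Thus $\lambda^*=0$, and the optimal cost is $0$ by Theorem 1(R2). Only $g$ has cost $0$, and $g$ is not feasible, so there is no solution. This kind of non-attainment is classical (Cover and Thomas, 2006, Section 12.3).

## 6 Conclusions

Under Assumption 1, the theorem of Gagliardi and Russo follows from identity (12) and the fact that its remainders can be made arbitrarily small. Their recursion, and hence their algorithm, always returns the optimal cost. It returns an optimal policy whenever its output satisfies the constraints. Otherwise, the damped policies of Step 2 are admissible and come arbitrarily close to the optimal cost.

## A Appendix: proofs of the technical results

### A.1 Proof of Lemma 1

**Step 1: a minimizer exists.** Let $P$ be the orthogonal projection of $\mathbb R^m$ whose kernel is $\{d:\langle d,\varphi\rangle=0\text{ a.e. on }\mathcal S\}$. Then $\langle P\lambda,\varphi\rangle=\langle\lambda,\varphi\rangle$ a.e. on $\mathcal S$, so $Z(P\lambda)=Z(\lambda)$. It therefore suffices to minimize $Z$ on the cone $\mathcal C:=P\Lambda$, which is finitely generated and hence closed.

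By Fatou's lemma, $Z$ is lower semicontinuous. Thus

$$\{\mu\in\mathcal C:Z(\mu)\le1\} \tag{13}$$

is closed, and it contains $0$ because $\omega\ge0$.

Suppose that (13) contains points $\mu_i$ with $|\mu_i|\to\infty$. Along a subsequence, $\mu_i/|\mu_i|$ converges to a unit vector $d\in\mathcal C$. Since $d$ lies in the range of $P$, the function $\langle d,\varphi\rangle$ does not vanish a.e. on $\mathcal S$. By (2), its mean under $\bar f$ is at most $0$. It is therefore negative on a subset of $\mathcal S$ of positive measure. On that subset $e^{-\langle\mu_i,\varphi\rangle}\to\infty$, so Fatou's lemma gives $Z(\mu_i)\to\infty$, a contradiction.

Hence (13) is compact and $Z$ attains its minimum. The minimum lies in $(0,1]$, since $\mathcal S$ has positive measure. Any two minimizers give the same function $\langle\lambda^*,\varphi\rangle$ a.e. on $\mathcal S$. Otherwise, by strict convexity of the exponential, $Z$ would be smaller at their midpoint.

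**Step 2: proof of (R2).** Take $\lambda\in\Lambda$ with $Z(\lambda)<\infty$, and put $y:=\langle\lambda^*-\lambda,\varphi\rangle$. For $0<t\le1$,

$$\mathbb E_{f^*}\Big[\frac{e^{ty}-1}{t}\Big]=\frac1t\Big(\frac{Z((1-t)\lambda^*+t\lambda)}{Z(\lambda^*)}-1\Big)\ge0 .$$

The integrand is integrable at $t=1$ and decreases to $y$ as $t\downarrow0$. By monotone convergence, $y$ is integrable under $f^*$ and

$$\mathbb E_{f^*}\langle\lambda^*-\lambda,\varphi\rangle\ge0. \tag{14}$$

Let $e_j$ be the $j$-th coordinate vector. Under the hypothesis of (R2) and for small $\varepsilon>0$, we may take $\lambda=\lambda^*+\varepsilon e_j$ for every $j$, and also $\lambda=\lambda^*-\varepsilon e_j$ for $j\in\mathcal E$. These choices in (14) show that $f^*$ is feasible.

**Step 3: proof of (R1).** Let $f$ be feasible. If $f$ puts mass outside $\mathcal S$, then $\mathcal L(f)=r(f)=\infty$. Otherwise, integrate against $f$ the identity

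$$\ln(f/g)+\omega=V+\ln(f/f^*)-\langle\lambda^*,\varphi\rangle ,$$

which holds on $\mathcal S\cap\{f>0\}$. In both cases $\mathcal L(f)=V+r(f)$.

By Property 1 and (2), $r(f)$ is a sum of two non-negative terms, and it can vanish only if $f=f^*$. Conversely, if $f=f^*$, then (14) with $\lambda=0$ gives $r(f)\le0$.

**Step 4: proof of (R3).** Adding $|\varphi|^2/N$ to $\omega$ leaves $\mathcal S$, $P$, $\mathcal C$ and Assumption 1 unchanged, so Steps 1–3 apply to $Z_N$. Moreover,

$$-|\varphi|^2/N-\langle\lambda,\varphi\rangle\le N|\lambda|^2/4, \tag{15}$$

so $Z_N$ is finite everywhere. By (R2), $f_N$ is feasible. By (R1), $\mathcal L(f_N)+\mathbb E_{f_N}[|\varphi|^2]/N=V_N$, and so $\mathcal L(f_N)\le V_N$.

Since $Z_N\uparrow Z$, the numbers $V_N$ decrease to a limit $V_\infty\ge V$. Let $\mu_N$ minimize $Z_N$ on $\mathcal C$. Then $Z_1(\mu_N)\le Z_N(\mu_N)\le1$, so all the $\mu_N$ lie in the compact set (13) for $Z_1$. Along a subsequence, $\mu_N\to\mu\in\mathcal C$, and Fatou's lemma gives

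$$e^{-V}\le Z(\mu)\le\lim_N Z_N(\mu_N)=e^{-V_\infty}.$$

Hence $V_\infty=V$. ∎

### A.2 Proof of Lemma 2

The function $Z_N(\lambda,x)$ is Borel in $x$. It is continuous in $\lambda$, by (15) and dominated convergence. Its infimum over any fixed subset of $\Lambda$ can thus be taken over a countable dense subset, and is Borel in $x$. In particular, $V_N$ and $V=\lim_NV_N$ are Borel.

The set $\mathcal M(x)$ of minimizers of $Z(\cdot,x)$ on $\Lambda$ is the decreasing intersection of the closed convex sets $\{\lambda\in\Lambda:Z_N(\lambda,x)\le e^{-V(x)}\}$. A compact set $K\subseteq\Lambda$ therefore meets $\mathcal M(x)$ if and only if $\inf_KZ_N(\cdot,x)\le e^{-V(x)}$ for all $N$. This is a Borel condition on $x$.

Let $\lambda^*(x)$ be the unique point of least norm in $\mathcal M(x)$. Then $\lambda^*(x)\in K$ if and only if every closed ball of rational radius about $0$ that meets $\mathcal M(x)$ also meets $\mathcal M(x)\cap K$. This combines countably many Borel conditions, so $\lambda^*$ is Borel. Applying the result to $\omega+|\varphi|^2/N$ gives Borel minimizers of $Z_N$. ∎
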